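# ACCELERATING A CUTTING PLANE ALGORITHM BY ITS COST COEFFICIENTS: UPPER AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu's algorithm for rescaling a matrix positive definite solves an infinite system of linear inequalities by a sequence of linear programs. Each iteration adjoins one cut. Its right-hand side, or cost, can be chosen, but the cut is never changed or dropped. We determine how much this choice can gain.

For a system in $n$ variables with margin $\rho>0$, we give a cost rule which stops after $2^{O(n)}\log(2/\rho)$ cuts, for every separation oracle and every choice among optimal solutions. In the same model, for large $n$ and small $\rho$, every cost rule can be forced to use $2^{\Omega(n)}\log(1/\rho)$ cuts. A deterministic rule which learns the system only from the oracle can need $2^{\Omega((n/\log n)^{1/3})}$ cuts even if it always receives the most violated cut and breaks all ties itself. The upper bound applies to matrix rescaling; the lower bounds are for general systems.

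## 1. Introduction

Suppose we look for $x$ with $a^Tx>0$ for all $a$ in an infinite set. We solve a linear program, find an $a$ for which its solution fails, adjoin the cut $a^Tx\ge\alpha$, and repeat. Every $\alpha>0$ is legitimate, since the system is homogeneous. Can a good choice of these numbers make the convergence linear? Can it make the number of iterations polynomial?

Hu [8] used this scheme to find a positive diagonal matrix $D$ such that $DM$ is positive definite. She proved finiteness by compactness, apart from a boundary case. She then proposed choosing $\alpha$ adaptively from a fixed interval, and reported a reduction from 14 iterations to 2 on one test problem.

The same freedom occurs elsewhere. Constant costs give Kelley's method [9]. Costs equal to the lengths of the normals give the central cutting plane method of Elzinga and Moore [3], which was extended to semi-infinite programs in [11], and to variable centering parameters in [13]. The linear rates proved for these central methods count feasible iterates only. For Kelley's method, Nemirovski gave an example requiring a number of iterations polynomial in the reciprocal of the accuracy and exponential in the dimension [6, Chapter XV]. That example is tailored to one choice of costs. Methods with good guarantees, such as [2] and [12], compute their trial points by other means.

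In this paper we treat all cost rules at once. The answer to the first question is yes. For general systems, the answer to the second is no. With arbitrary oracles and ties, the best possible worst-case count is $2^{\Theta(n)}\log(1/\rho)$ for large $n$ and small margin $\rho$.

Section 2 fixes the notation. Section 3 gives the cost rule and proves the upper bound, using the volume argument of the center of gravity method [12]. Section 4 constructs a resisting oracle, in the sense of [14], which responds to the costs. Section 5 derives the lower bounds.

## 2. Notation and Preliminaries

Let $n\ge2$ and $d=n-1$. A *starting program* is a finite linear program in $R^n$,

$$(LP(0)):\quad\text{minimize } e^Tx\quad\text{subject to } (b^i)^Tx\ge\gamma_i\ \text{ for all } i .$$

Here $b^i\ne0$, and the $\gamma_i$ are nonnegative and not all zero. We assume that the cone $C=\{x:(b^i)^Tx\ge0\text{ for all }i\}$ has interior points and that $e^Tx>0$ on $C\setminus\{0\}$. Thus $P_0=\{z\in C:e^Tz=1\}$ is a $d$-dimensional polytope. We write $|S|$ for $d$-dimensional volume.

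A *system* is a nonempty compact set $A\subset R^n$, normalized so that $|a^Tz|\le1$ for $a\in A$ and $z\in P_0$. Let

$$\varphi(x)=\min_{a\in A}a^Tx,\qquad \rho=\max_{z\in P_0}\varphi(z).$$

A *solution* is an $x\in C$ with $\varphi(x)>0$. One exists if and only if the *margin* $\rho$ is positive. Arithmetic is exact throughout.

**Fact 1.** A closed halfspace containing the centroid of a convex body contains more than one third of its volume (Grünbaum [5]).

**Fact 2.** If $c$ is the centroid of a $d$-dimensional convex body $P$, then $c-(p-c)/d\in P$ for all $p\in P$ (Minkowski; see [1]).

**Fact 3.** For independent uniform signs $\sigma_l$, the probability that $|\sum_l c_l\sigma_l|>s$ is at most $2\exp(-s^2/(2\sum_l c_l^2))$ (Hoeffding [7]).

**Fact 4.** There are $T=\lfloor\exp(p/20736)\rfloor$ vectors in $\{-1,1\}^p$ whose pairwise inner products are at most $p/72$ in absolute value. Indeed, for random vectors each of the fewer than $T^2/2$ pairs fails with probability at most $2\exp(-p/10368)$.

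**Remark 1.** Let $M$ be a real $n\times n$ matrix with positive diagonal and spectral norm at most 1. Let $D(x)$ be the diagonal matrix with diagonal $x$. In [8], $e=(1,\dots,1)^T$, the starting constraints are $m_{ii}x_i\ge1$, and
$$A=\{D(u)Mu:\|u\|=1\}.$$
Then $2\varphi(x)$ is the smallest eigenvalue of $D(x)M+M^TD(x)$. The matrix can be rescaled positive definite exactly when $\rho>0$. Condition 1 of [8] says that $\rho<0$.

## 3. The Algorithm and its Convergence

**Algorithm.**

*Step 1.* Let $k:=0$.

*Step 2.* If $(LP(k))$ is infeasible, stop. Otherwise let $x^k$ be an optimal solution. If $\varphi(x^k)>0$, stop.

*Step 3.* Obtain from an oracle a vector $a^{k+1}\in A$ with $(a^{k+1})^Tx^k\le0$.

*Step 4.* Choose a cost $\alpha_{k+1}>0$. Form $(LP(k+1))$ by adjoining $(a^{k+1})^Tx\ge\alpha_{k+1}$. Let $k:=k+1$ and go to Step 2.

**Comments on the algorithm.**

(1) In the dual program, a cut is a column and $\alpha_{k+1}$ is its cost coefficient.

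(2) If a solution exists, then one exists in the interior of $C$, and its large multiples are feasible for $(LP(k))$. So an infeasible $(LP(k))$ proves that there is no solution.

(3) We call the oracle *strong* if it returns a most violated cut, that is, if $(a^{k+1})^Tx^k=\varphi(x^k)$. An exact eigenvector computation in Remark 1 is a strong oracle.

(4) Let $z^k=x^k/e^Tx^k$ and $P_k=\{z\in P_0:(a^j)^Tz\ge0\text{ for }j\le k\}$. When $(LP(k))$ is feasible, $P_k$ is $d$-dimensional and contains $z^k$.

**The centroid rule.** The iterations are grouped into phases. When a phase begins at iteration $k$, record $P=P_k$, its centroid $c$, and $v=e^Tx^k$. Treat each new cut $a$ as follows.

- If $a^T(c+p)>0$ for all $p\in P$, call the cut *shallow* and give it the cost $v\,a^Tc$.
- Otherwise call it *deep*, give it the cost $v$, and begin a new phase at the next iteration.

The oracle is still called only at optimal solutions of the linear programs.

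**Lemma 1.** A phase contains at most $2\cdot13^d$ shallow cuts.

**Proof.** The first iterate of the phase is $vp^0$ for some $p^0\in P$. The point $vp^0+2vc$ satisfies all constraints present when the phase began. It also satisfies every shallow cut, because $a^T(p^0+c)>0$. Hence every iterate of the phase has objective value at most $3v$.

Let a shallow cut $a$ be generated at the normalized iterate $z$, and let $z'$ be a later normalized iterate of the phase. Then
$$a^Tz\le0,\qquad a^Tz'\ge\tfrac13a^Tc .$$

The function $a^T(p+c)$ is positive on $P$ and has mean $2a^Tc$. By Markov's inequality, the set $P(a)=\{p\in P:a^Tp\le3a^Tc\}$ has volume at least $|P|/2$.

Associate with the cut the set $z+\frac1{12}P(a)$. On this set $a$ is at most $\frac14a^Tc$. On $z'+\frac1{12}P$ it is greater than $(\frac13-\frac1{12})a^Tc=\frac14a^Tc$. The associated sets are therefore disjoint. Each has volume at least $12^{-d}|P|/2$, and all lie in $\frac{13}{12}P$. □

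**Theorem 1.** Use the centroid rule, with any choice of optimal solutions.

(1) If $\rho>0$, then for any oracle the algorithm finds a solution after at most $9d\,26^d\ln(2/\rho)$ cuts.

(2) If $\rho<0$ and the oracle is strong, the algorithm proves that no solution exists after at most $5d\,(52n)^d\ln(9/|\rho|)$ cuts.

**Proof.** By Lemma 1, a phase has at most $\frac94\,13^d$ cuts. It remains to count the phases. Consider a phase which ends with a deep cut $a$ and is followed by a phase with polytope $P'$.

(1) Choose $p\in P$ with $a^T(c+p)\le0$. The body $(p+P)/2\subset P$ has centroid $(p+c)/2$. Fact 1 gives
$$|P'|\le(1-2^{-d}/3)|P|.$$
If $\varphi(z^*)=\rho$, then $\varphi\ge0$ on $(1-\rho/2)z^*+(\rho/2)P_0$. Thus $|P_k|\ge(\rho/2)^d|P_0|$ for all $k$. The number of phases is at most
$$1+3d\,2^d\ln(2/\rho)\le4d\,2^d\ln(2/\rho).$$

(2) Let $-\mu=a^Tp$ be the minimum of $a$ on $P$. Since the oracle is strong, $\mu\ge|\rho|$. Since the cut is deep, $a^Tc\le\mu$. By Fact 2, $a$ is at most $(2d+1)\mu$ on $P$.

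Put $E=\gamma(P_0-P_0)$ with $\gamma=|\rho|/8$. The absolute value of $a$ on $E$ is at most $\mu/4$, so $a$ is at least $-\mu/4$ on $P'+E$. Shrink $P+E$ toward $p$ by the factor $1/(4n)$. On the shrunken set, $a$ is at most
$$-\mu+\frac{(2n+\frac14)\mu}{4n}<-\frac\mu4 .$$
Hence $|P'+E|\le(1-(4n)^{-d})|P+E|$.

In every phase, $|P+E|$ lies between $\gamma^d|P_0-P_0|$ and $(1+\gamma)^d|P_0-P_0|$. So there are at most $2d\,(4n)^d\ln(9/|\rho|)$ phases. □

**Corollary 1.** Fix $n$. Let $M$ be an integer matrix with positive diagonal and entries of absolute value at most $2^b$, where $b\ge1$. With the centroid rule and an iteration limit, the algorithm decides in $O(b)$ cuts whether $M$ can be rescaled positive definite. This includes the boundary case $\rho=0$.

**Proof.** Apply the algorithm to $M/(n2^b)$. Its margin is $\beta/(n2^b)$, where
$$\beta=\max_{z\in P_0}\ \min_{\|u\|=1}u^TD(z)Mu .$$
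By quantifier elimination [15], the graph of $M\mapsto\beta$ is described by the signs of finitely many integer polynomials depending only on $n$. For given $M$ these conditions single out one value of $\beta$. Hence one of the polynomials vanishes at $\beta$ without vanishing identically in that variable. Its coefficients are integers of size $2^{O(b)}$, so $\beta>0$ implies $\beta\ge2^{-O(b)}$. Theorem 1(1) now supplies an iteration limit of order $b$. If the limit is exceeded, no rescaling exists. □

## 4. An Example and a Resisting Oracle

From now on, $x=(x_0,\dots,x_d)$, the objective is $x_0$, and the starting constraints include $10x_0\pm x_i\ge0$. We identify a vector $a$ with the affine function $\ell(z)=a^T(1,z)$ on $Z=[-10,10]^d$. There is one further starting constraint, with right-hand side 1, given by a function $\ell_0$ positive on $Z$. With $x=(1,z)/t$, the program $(LP(k))$ becomes

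$$\text{maximize } t>0\quad\text{subject to } z\in Z,\quad \ell_0(z)\ge t,\quad \ell_j(z)\ge t\alpha_j\ \ (1\le j\le k).$$

In [8] the costs are confined to an interval $[\delta,L]$ with $\delta>0$. The following adaptation of Nemirovski's example shows that no rule confined to a fixed interval satisfies Theorem 1.

**Example.** Fix $n\ge4$ and let $0<\rho\le1/(20n)$. Write $z=(z_1,y)$ and take $\ell_0=2$. Let $U$ be a maximal set of unit vectors in $R^{n-2}$ with pairwise squared distances at least $40n\rho L/\delta$. The system
$$\rho+z_1/20,\qquad\rho-z_1/20,\qquad(1-u^Ty)/(20n)\quad(u\in U)$$
has margin $\rho$.

The first two iterates may be $(-10,0)$ and $(10,0)$. They generate the first two cuts, after which $t\le\rho/\delta$. Each unused $u\in U$ now gives an optimal solution with $y=u$, at which its own cut is the only one violated. So the algorithm can use $\Omega(\rho^{-(n-3)/2})$ cuts as $\rho\to0$.

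A rule with unrestricted costs can escape from this example by making one cut expensive. We answer such a move with a cut nearly opposite to the expensive one. This forces $t$ down, so that the older costs lose their effect, and the process starts again.

Let $m=\lfloor d/2\rfloor$ and $Q=[-10,10]^m$. A *pattern* of length $N$ consists of a set $Y\subset Q$ and affine functions $h,f_1,\dots,f_N$, with $0\le h\le\frac14$ on $Q$ and $f_j(0)=1$. We require the following for all $s_1,\dots,s_N\in[0,8]$.

**Condition 1.** For $0\le k<N$, the program
$$\text{minimize } h(y)\quad\text{subject to } y\in Q,\quad f_j(y)\ge s_j\ \ (j\le k)$$
has an optimal solution $y\in Y$ with $f_{k+1}(y)=-1$.

**Condition 2.** For $1\le k\le N$, some $y\in Y$ satisfies $f_j(y)\ge s_j$ for $j<k$ and $f_k(y)=s_k$.

The pattern is *rigid* if the optimal solution in Condition 1 is always unique.

**The oracle.** Split $z$ into two blocks of $m$ coordinates, ignoring any leftover coordinate. The oracle works in stages $g=1,2,\dots$, which use the two blocks alternately. We write $y$ for the block of the current stage and $y'$ for the other one.

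Stage $g$ has a pattern $\Pi_g$ of length $N$, with set $Y_g$ and objective $h_g$, and a number $w_g$. Initially $w_1=1$ and $\ell_0=2-h_1(y)$. Stage $g$ proceeds as follows.

1. Supply the functions $f_1(y),f_2(y),\dots$ of $\Pi_g$ in turn. These are the *forward* cuts. Call one *light* if its cost is at most $4w_g$, and *heavy* otherwise.
2. As soon as a cut $f$ is heavy, with cost $\alpha$, wait for the next iterate. Then select a pattern $\Pi_{g+1}$ which is *admissible*: every forward cut supplied so far, viewed as a function on $Q$, takes values in $[\frac34,\frac54]$ on $Y_{g+1}$.
3. Supply the *closing* cut $2-f(y)-h_{g+1}(y')$. If it receives the cost $\alpha'$, put $w_{g+1}=\alpha+\alpha'$ and begin stage $g+1$.

The oracle may hand over a positive multiple $\kappa\ell$ in place of $\ell$. A cost $\alpha$ given to $\kappa\ell$ is then read as the cost $\alpha/\kappa$ for $\ell$.

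**Lemma 2.** Suppose that fewer than $N$ cuts have been supplied. Then the current program is feasible, and the following hold.

(1) If the current stage has $k\ge0$ cuts, all light, then the block $y$ of some optimal solution is a point given by Condition 1. In particular $f_{k+1}(y)=-1$. If $\Pi_g$ is rigid, this holds for every optimal solution.

(2) If the last cut is heavy, the closing cut is negative at every optimal solution.

**Proof.** Every feasible point satisfies

$$\text{(a)}\qquad w_gt+h_g(y)\le2 .$$

For $g=1$ this is the starting constraint. For $g>1$ it is the sum of the heavy cut and the closing cut of stage $g-1$. In particular $t\le t_g:=2/w_g$.

Every cut of a finished stage $i$ costs less than $w_{i+1}$, and $w_{i+1}>4w_i$. Hence, for $t\le t_g$, the right-hand side $t\alpha$ is

- at most 8 for a light cut of stage $g$,
- at most 2 for a cut of stage $g-1$,
- at most $\frac12$ for any older cut.

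We claim:

(b) If $t>0$ and $y\in Y_g$ satisfy (a), then $y'$ can be chosen so that the starting constraints and all cuts of finished stages hold.

For $g=1$ take $y'=0$. For $g>1$, Condition 2 gives $y'\in Y_{g-1}$ which satisfies the light cuts of stage $g-1$ and makes its heavy cut an equality. Its closing cut then holds by (a). By admissibility of $\Pi_g$ and $\Pi_{g-1}$, each older forward cut has value at least $\frac34$, and each older closing cut has value at least $2-\frac54-\frac14=\frac12$. Finally $\ell_0\ge\frac74>t$. This proves (b).

(1) Let $t^*$ be the largest $t$ for which some $y\in Q$ satisfies (a) and the $k$ light cuts. By Condition 1 and $h_g\le\frac14$, we have $t^*>0$. Take $y$ from Condition 1, with the right-hand sides of these cuts at $t^*$. Since $y$ minimizes $h_g$, it satisfies (a). By (b), $(t^*,y)$ extends to a feasible solution, which is necessarily optimal.

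Suppose that $\Pi_g$ is rigid and that another optimal solution has block $\hat y\ne y$. Then $h_g(y)<h_g(\hat y)$, so (a) is strict at $(t^*,y)$ and $t^*<t_g$. Condition 1 gives $\tilde y\in Q$ satisfying the light cuts at $t_g$. A short step from $(t^*,y)$ toward $(t_g,\tilde y)$ contradicts the maximality of $t^*$.

(2) Let the heavy cut $f$ have cost $\alpha>4w_g$, and put $t=7/\alpha$. Then (a) holds for all $y\in Q$. Condition 2 gives $y\in Y_g$ satisfying the light cuts at $t$ and $f(y)=7$. By (b), this value of $t$ is feasible. Hence $f\ge7$ at every optimal solution, and the closing cut is at most $-5$ there. □

## 5. Limits to Accelerating the Convergence

Below, $c$ denotes a positive absolute constant and $n$ is sufficiently large. The first bound matches Theorem 1(1), up to the constant in the exponent. It covers randomized rules and rules which know the whole system.

**Theorem 2.** For $0<\rho\le1/72$ there are a starting program and a system of margin $\rho$ with the following property. However the costs are chosen, the optimal solutions and the oracle's answers can be chosen, using only the past of the run, so that at least $2^{cn}\ln(1/\rho)$ cuts are generated.

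**Proof.** Let $A$ consist of all affine $\ell$ with $|\ell|\le1$ on $Z$ and $\ell(0)\ge\rho$. It contains the constant $\rho$, so its margin is $\rho$.

Let $p=\lfloor m/2\rfloor$ and take $u^1,\dots,u^T$ from Fact 4. For $q\ge0$ and $1\le j\le T$, define
$$v^{qT+j}=72^{-q}u^j,\qquad \lambda_{qT+j}(\xi)=72^q(u^j)^T\xi/p .$$
Then $\lambda_j(v^j)=1$ for all $j\ge1$, and $|\lambda_j(v^l)|\le1/72$ whenever $j<l$.

Put $J=\lfloor\log_{72}(1/\rho)\rfloor$ and $N=JT$. Write $y=(\xi,\eta)\in R^p\times R^p$, again ignoring any leftover coordinate. For $i\ge1$ define a pattern $\Pi(i)$ by $h=0$ and
$$f_k(y)=1+\lambda_i(\xi)-\lambda_{i+k-1}(\eta),\qquad Y=\{(8v^i,rv^j):j\ge i,\ 1\le r\le10\}.$$
At $(8v^i,rv^{i+k-1})$ we have $f_k=9-r$, and $f_j\ge9-\frac{10}{72}>8$ for $j<k$. Taking $r=10$ gives Condition 1. Taking $r=9-s_k$ gives Condition 2.

Begin each stage with $\Pi(i)$, where $i-1$ is the number of forward cuts already supplied. Those cuts involve only $\lambda_1,\dots,\lambda_{i-1}$. On the new set $Y$ they differ from 1 by at most $(8+10)/72=\frac14$, so the pattern is admissible. By Lemma 2 the run can be continued for $N$ cuts.

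Each supplied cut equals 1 at the origin, and its absolute value on $Z$ is at most $1+20\cdot72^{J-1}\le72^J$. After division by $72^J$ it belongs to $A$. Finally, $J\ge\frac19\ln(1/\rho)$ and $T=2^{\Omega(n)}$. □

Theorem 2 uses both a poor choice of cuts and a poor choice among optimal solutions. We next remove the first of these, and then both. Call a rule *deterministic* if its choices are functions of the starting program and of the iterates and cuts seen so far.

**Lemma 3.** Let $\Pi$ be a pattern of length $N$ with the following properties.

(i) All $f_j$ are at least $-1$ at the points given by Condition 1.

(ii) Each $f_j$ has gradient of Euclidean norm at most $G$, and $|f_j|+3\le\Lambda$ on $Q$.

(iii) $Y$ lies in the convex hull of $V$ points of $Q$, where $2N(V+N)<\exp(1/(3200G^2))$.

Then for each deterministic cost rule there is a finite system, of margin at least $3/(8\Lambda^2)$, on which the algorithm with a strong oracle can generate $N$ cuts. If $\Pi$ is rigid, the optimal solutions may be selected by any deterministic rule fixed in advance.

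**Proof.** Changing the signs of coordinates turns a pattern into a pattern, and preserves rigidity and (i)–(iii). Take $\Pi_1=\Pi$. For each later stage choose a sign change of $\Pi$ which is admissible and whose functions $f_j$ take values in $[\frac34,\frac54]$ at all iterates so far.

Such a sign change exists. There are at most $NV+N^2$ requirements. Each says that $|\sum_lc_l\sigma_l|\le\frac14$, where $\sum_lc_l^2\le100G^2$. By Fact 3 and (iii), random signs meet them all with positive probability.

Run the oracle for $N$ cuts, using the optimal solutions of Lemma 2. Put $\kappa_j=(1+1/j)/2$. Multiply the $j$-th cut by $\kappa_j/\Lambda$ if it is forward, and by $\kappa_j/\Lambda^2$ if it is closing. Let $A$ consist of these $N$ scaled cuts. They are bounded by 1 in absolute value on $Z$, and are at least $3/(8\Lambda^2)$ at the origin.

We show that the $j$-th cut is the unique most violated member of $A$ at the iterate where it is supplied. Earlier cuts are positive there, so only later cuts matter.

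Suppose it is a forward cut. Its value is $-\kappa_j/\Lambda$. A cut with index $l>j$ has value at least $-\kappa_l/\Lambda>-\kappa_j/\Lambda$. For forward cuts of the same stage this follows from (i), for those of later stages from the choice of signs, and for closing cuts from (ii).

Suppose it is a closing cut. Its value is negative by Lemma 2. By the choice of signs, all later cuts are at least $\frac12$ before scaling.

Thus a strong oracle for the fixed system $A$ gives the same answers, and deterministic rules reproduce the run. □

**Theorem 3.** Let the oracle be strong.

(1) For every deterministic cost rule there are a starting program and a finite system of margin at least $c$ on which, for some choice of optimal solutions, at least $2^{cn}$ cuts are generated.

(2) For every deterministic rule choosing both the costs and the optimal solutions, there are a starting program and a finite system of margin at least $c/n$ on which at least $2^{c(n/\ln n)^{1/3}}$ cuts are generated.

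**Proof.** (1) Use $\Pi(1)$ from the proof of Theorem 2, with length $N=T$ and with $j\le T$ in the definition of $Y$. Property (i) holds because Fact 4 bounds the inner products in both orders. We may take $G^2=2/p$, $\Lambda=24$ and $V=2T$. For large $p$ we have $6T^2<\exp(p/6400)$, so Lemma 3 applies.

(2) We construct a rigid pattern which counts in binary, in the spirit of the examples of Klee and Minty [10] and Friedmann [4].

*Construction.* Let $q=\lfloor c_0(m/\ln m)^{1/3}\rfloor$ for a small constant $c_0$, and let $K=\lfloor m/(2q)\rfloor$. Split the coordinates of $y$ into groups $I_1,\dots,I_q$ of size $K$ and a remaining group $I_0$ of size at least $qK$. Let $X_i\in[0,20]$ be the average of $y_l+10$ over $I_i$.

Let $N=2^q-1$. Write $j\in\{1,\dots,N\}$ with $q$ binary digits, the most significant first. Let $r(j)$ be the position of its last 1, and let $S(j)$ be the set of earlier positions holding 0. Define
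$$f_j=X_{r(j)}+9\sum_{i\in S(j)}X_i-\left(\tfrac45+9\,\#S(j)\right)X_0-1 .$$
At the origin all $X_i$ equal 10, so $f_j(0)=1$.

Give the coordinates in $I_i$ distinct weights $\omega_l\in[20^{-i},2\cdot20^{-i}]$, and put
$$H(y)=\sum_{i=0}^q\frac1{\#I_i}\sum_{l\in I_i}\omega_l(y_l+10).$$
Let $h$ be a positive multiple of $H$ with $h\le\frac14$ on $Q$.

For a prescribed $X_i$, the contribution of $I_i$ to $H$ has a unique minimizer. It is obtained by raising the coordinates from $-10$ to $10$ one at a time, in order of increasing weight. The minimum $\psi_i(X_i)$ is piecewise linear, vanishes at 0, and has slopes in $[20^{-i},2\cdot20^{-i}]$. Let $Y$ consist of the points with $X_0=0$ in which every group is filled in this way. It lies in the convex hull of $V=(K+1)^q$ vertices of $Q$.

*A feasible point.* Fix $0\le k\le N$, with digits $b_1,\dots,b_q$. If $b_r=1$, let $k_r\le k$ have the digits $b_1,\dots,b_r,0,\dots,0$. Define $y^*\in Y$ by
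$$X_r^*=1+s_{k_r}\ \text{ if } b_r=1,\qquad X_r^*=0\ \text{ if } b_r=0 .$$
Then $f_{k_r}(y^*)=s_{k_r}$. Any other $j$ with $1\le j\le k$ first differs from $k$ at a position $i\in S(j)$ with $b_i=1$. Hence $f_j(y^*)\ge9X_i^*-1\ge8$.

For $k\ge1$, the number $k$ is itself one of the $k_r$, so Condition 2 holds. If $k<N$, then $k$ has the digit 0 at $r(k+1)$ and at every position in $S(k+1)$. So $f_{k+1}(y^*)=-1$. Property (i) holds because $X_0^*=0$.

*Optimality.* Let $y\in Q$ satisfy $f_j(y)\ge s_j$ for $j\le k$. For $b_r=1$, the constraint with index $k_r$ gives
$$X_r\ge X_r^*-9\sum_{1\le i<r,\ b_i=0}X_i .$$
The bounds on the slopes of the $\psi_i$ now yield
$$H(y)-H(y^*)\ \ge\ X_0+\sum_{b_i=0}\Big(20^{-i}-18\sum_{r>i}20^{-r}\Big)X_i\ \ge\ X_0+\frac1{19}\sum_{b_i=0}20^{-i}X_i .$$
Thus $y^*$ is optimal. If $y$ is also optimal, then $X_0=0$ and $X_i=0$ whenever $b_i=0$. It follows that $X_r\ge X_r^*$ whenever $b_r=1$. Each $\psi_r$ is strictly increasing and each filling is unique, so $y=y^*$. This proves Condition 1 and rigidity.

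*Parameters.* The squared norm of the gradient of $f_j$ is at most
$$\frac{81q}{K}+\frac{(9q)^2}{qK}=\frac{162q}{K}=:G^2,$$
and we may take $\Lambda=200q$. Now $\ln(2N(V+N))=O(q\ln m)$, while $1/G^2=\Omega(m/q^2)$. Hence (iii) holds when $c_0$ is small enough, and Lemma 3 applies. □

**Remark 2.** The lower bounds depend on each iteration adjoining only the oracle's cut. In the setting of Remark 1, suppose we may also adjoin the constraints $x_i\ge\theta z_i$, where $z$ is in the relative interior of $P_k$. For large $\theta$, the unique optimal solution becomes $\theta z$. The center of gravity method can then be simulated, with $O(n\ln(2/\rho))$ oracle calls. Theorems 2 and 3 therefore limit the choice of costs, and do not say that the underlying problem is hard.

**Summary.** A suitable choice of costs reduces the worst-case dependence on the margin from a power of $1/\rho$ to $\log(1/\rho)$. For general systems, with arbitrary oracles and ties, no choice removes the exponential dependence on $n$. For deterministic rules, the dependence remains superpolynomial even with most violated cuts and control of the ties. We have not proved these lower bounds for systems arising from matrices, or for algorithms which drop cuts.
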